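# How much isolation can perceptron algorithms achieve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of the binary perceptron is $k$-isolated if no other solution lies within Hamming distance $k$. For the asymmetric model and $k$ proportional to the dimension $N$, Gong, Huang, Li and Sellke proved that no stable algorithm reliably comes within Euclidean distance $\sqrt k/3$ of such a solution. We ask how much isolation an algorithm can obtain when it is designed for that purpose.

For the asymmetric and symmetric models with Gaussian disorder and small constraint density, we give three algorithms that succeed with high probability. The first is stable, takes time $O(N^2)$, and comes within distance $400\sqrt k$ of a $k$-isolated solution, for every $k$ up to a small multiple of $N$. The known obstruction is therefore sharp up to a constant factor in the tolerance. For the same $k$, the second finds a $k$-isolated solution exactly in time $\exp(O(k\log(eN/k)))$, and it is stable whenever $k=o(N)$. The third finds an $\Omega(\log\log N)$-isolated solution in time $O(N^2)$. Apart from stability, these results extend, with polynomial overhead, to all densities below one at which a solution of positive margin can be found in polynomial time.

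The algorithms create isolation by making a prescribed set of constraints almost tight. The main analytic tool is Neeman's multivariate form of Borell's inequality.

## 1 Introduction

The binary perceptron asks for a vector in $\Sigma_N=\{-1,+1\}^N$ that satisfies $M$ random linear constraints. It originates in the study of the storage capacity of a neuron [Cov65, GD88, KM89]. Almost all of its solutions are far from every other solution, and such isolated solutions are widely believed to be beyond the reach of efficient algorithms. Existing algorithmic results about them are impossibility theorems. This paper gives constructions.

### 1.1 Perceptron models

Let $G$ be an $M\times N$ matrix of independent standard Gaussians, with rows $g^a$, and let $M/N\to\alpha\in(0,\infty)$. Fix a set $\mathcal U\notin\{\emptyset,\mathbb R\}$ that is a finite union of disjoint closed intervals of positive length. The solution set is
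$$
\mathcal S(G)=\{\sigma\in\Sigma_N:\ \langle g^a,\sigma\rangle/\sqrt N\in\mathcal U\text{ for all }a\le M\}.
$$
The asymmetric binary perceptron (ABP) has $\mathcal U=[\kappa,\infty)$. The symmetric binary perceptron (SBP) of [APZ19] has $\mathcal U=[-\kappa,\kappa]$.

**Algorithms.** At small density, solutions can be found by multistage majority votes [KR98, ALS22] or by discrepancy methods [LSZ25]. For the ABP with $\kappa=0$, a recent preprint of Zhang and Sun [ZS26] reaches density $0.7624$ in polynomial time.

**Strong freezing.** Huang and Kabashima [HK14] predicted that a typical solution is at distance $\Omega(N)$ from all others. This was proved for the SBP in [PX21, ALS21], and for a class of models containing the ABP in [GL26]. Frozen solutions are expected to be hard to find [ZM08], and the success of algorithms is attributed to rare dense clusters [BIL+15, ALS22].

**Obstructions.** Gong, Huang, Li and Sellke [GHLS26] made part of this expectation rigorous for stable algorithms, and Li and Schoenbach [LS26] did so for online algorithms. Neither result decides whether a polynomial-time algorithm can find a solution whose $N$ neighbors are all infeasible.

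### 1.2 Main results: algorithms for isolated solutions

The obstruction in [GHLS26] compares two lengths: the radius at which a solution is isolated, and the accuracy with which the algorithm must approach it. This suggests our question. *How close to a $k$-isolated solution can a stable, efficient algorithm get, and what does it cost to go the rest of the way?*

**Definition 1 (Isolation).** A solution $\sigma$ is *$k$-isolated* if no other solution $\tau$ has Hamming distance $d_{\mathrm H}(\sigma,\tau)\le k$. The set of these solutions is $\mathcal S_k^\circ(G)$.

**Definition 2 (Stability).** Let $\widetilde G=\sqrt{1-\eta_N}\,G+\sqrt{\eta_N}\,G'$, with $G'$ an independent copy of $G$. An algorithm $\mathcal A$ with values in $[-1,1]^N$ is *stable* if, for every sequence $\eta_N\to0$,
$$
\|\mathcal A(G)-\mathcal A(\widetilde G)\|_2/\sqrt N\to0\quad\text{in probability}.
$$
The two runs share any random seed.

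This is more restrictive than the hypothesis of [GHLS26], which concerns a single sequence $\eta_N$. Hence [GHLS26, Theorem 1.1] gives, for the ABP, every stable $\mathcal A$ and $k=\lfloor\iota N\rfloor$ with $\iota\in(0,1)$ fixed,
$$
\mathbb P\big[\operatorname{dist}(\mathcal A(G),\mathcal S_k^\circ(G))\le\sqrt k/3\big]\le0.84233+o(1). \tag{1.1}
$$
Here and below, $\operatorname{dist}$ is Euclidean distance.

Our algorithms make one call to an ordinary solver, which they treat as a black box.

**Definition 3 (Margin solver).** A solution $\sigma$ has *margin $\varepsilon$* if each $\langle g^a,\sigma\rangle/\sqrt N$ is at distance at least $\varepsilon$ from $\mathbb R\setminus\mathcal U$. An algorithm $\mathcal B$ with values in $\Sigma_N$ is a *margin solver up to density $\beta$* if, for some fixed $\varepsilon>0$, it outputs such a solution with probability $1-o(1)$ along every sequence of dimensions with $M\le\beta N$ and $N\to\infty$. It is stable if Definition 2 holds along every such sequence.

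**Proposition 1.1.** *For every $\mathcal U$ there are $\beta_0=\beta_0(\mathcal U)>0$ and a stable margin solver up to density $\beta_0$ that runs in time $O(N^2)$.*

This solver is a variant of those in [KR98, ALS22]. We include a proof so that all our results are unconditional for $\alpha<\beta_0$. For the ABP with $\kappa=0$, [ZS26, Theorem 2] gives a polynomial-time algorithm with margin $5\cdot10^{-7}$ at density $0.7624$. After padding the input with independent rows, it is a margin solver up to that density.

#### 1.2.1 Stable algorithms come close to isolated solutions

**Theorem 1.2.** *Let $\mathcal B$ be a margin solver up to density $\beta>\alpha$. There is $\iota_0>0$ such that the following holds for every integer sequence $1\le k\le\iota_0N$. An algorithm using one call to $\mathcal B$ and $O(N^2)$ further operations outputs $\xi\in\Sigma_N$ with*
$$
\mathbb P\big[\operatorname{dist}(\xi,\mathcal S_k^\circ(G))\le400\sqrt k\big]=1-o(1).
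$$
*If $\mathcal B$ is stable, then so is this algorithm.*

Thus, for $\alpha<\beta_0$ and all small $\iota$, the bound (1.1) becomes false when $1/3$ is replaced by $400$. The constant is not optimized. What matters is that it does not depend on $k/N$, $\alpha$ or $\mathcal U$.

#### 1.2.2 Finding isolated solutions exactly

**Theorem 1.3.** *In the setting of Theorem 1.2, an algorithm using one call to $\mathcal B$ and $\exp(O(k\log(eN/k)))$ further operations outputs a $k$-isolated solution with probability $1-o(1)$. If $\mathcal B$ is stable and $k=o(N)$, then this algorithm is stable.*

Together with (1.1), this determines the isolation radii that stable algorithms can reliably achieve at small density.

**Corollary 1.4.** *Consider the ABP with $\alpha<\beta_0$, and let $1\le k_N\le N$. Some stable algorithm outputs a $k_N$-isolated solution with probability $1-o(1)$ if and only if $k_N=o(N)$.*

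The additional time in Theorem 1.3 is polynomial for fixed $k$. A second construction makes the radius diverge, in additional time linear in the size of the input.

**Theorem 1.5.** *Let $\mathcal B$ be a margin solver up to density $\beta>\alpha$, and let $k=\lfloor(\log\log N)/2000\rfloor$. An algorithm using one call to $\mathcal B$ and $O(N^2)$ further operations outputs a $k$-isolated solution with probability $1-o(1)$.*

The output forms a cluster on its own under any notion of adjacency that allows a bounded number of flips. With the solver of [ZS26], such solutions of the ABP at $\kappa=0$ are found in polynomial time for every $\alpha<0.7624$.

#### 1.2.3 Low-degree consequence

**Corollary 1.6.** *Let $\alpha<\beta_0$, let $\iota>0$ be a sufficiently small constant, and let $D_N\to\infty$ arbitrarily slowly. There is a polynomial map $f:\mathbb R^{M\times N}\to\mathbb R^N$ of degree at most $D_N$, with $\mathbb E\|f(G)\|_2^2\le N$, such that with probability $1-o(1)$,*
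$$
\operatorname{dist}\big(f(G),\mathcal S^\circ_{\lfloor\iota N\rfloor}(G)\big)\le401\sqrt{\iota N}.
$$

In the ABP, degree $o(N/\log N)$ does not suffice for tolerance $\sqrt{\iota N}/3$ [GHLS26]. A constant factor in the tolerance therefore moves the required degree from arbitrarily slow growth to almost linear.

**Remark 1.7 (On the running time).** For the ABP, [GHLS26, Theorem 1.9] also excludes reliable approximation to within $\sqrt k/3$ by polynomials of degree $o(k/\log N)$. The low-degree heuristic then suggests that time $\exp(\widetilde\Omega(k))$ is necessary. Theorem 1.3 meets this prediction up to logarithmic factors in the exponent. We do not prove a lower bound on running time.

### 1.3 Related work

#### 1.3.1 Hardness of isolated solutions

The closest work is [GHLS26]. Li and Schoenbach [LS26] show that online algorithms find an $\omega(\log^4N)$-isolated solution with probability $o(1)$, whatever their running time. With an efficient margin solver, Theorem 1.3 reaches every polylogarithmic radius in quasipolynomial time.

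El Alaoui and Gamarnik [EG25] rule out stable sampling in the SBP. Our algorithms select special isolated solutions and do not sample typical ones. We know of no earlier polynomial-time or stable algorithm proved to find isolated perceptron solutions at positive density, even for $k=1$.

#### 1.3.2 Origins of the techniques

That almost tight constraints block nearby configurations is the mechanism behind the proofs of strong freezing in [PX21, ALS21]. We use it with a set of constraints chosen in advance.

Correcting the constraints with successive blocks of unused columns goes back to [KR98], and our selection rule is a batch form of matching pursuit [MZ93]. Hitting a target with a subset sum of random columns is a standard device in random integer programming; see [BDM23]. Lemma 3.3 combines differencing [KK82, TMR20] with the elimination of one group of coordinates at a time, as in [BKW03, Wag02].

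### 1.4 Technical overview

**Prescribing tight constraints.** Put $L=\log(eN/k)$. There are $e^{O(kL)}$ signed moves involving at most $k$ coordinates. A fixed set of $m=O(kL)$ rows can obstruct all of them, provided that the slacks in these rows lie in suitable windows of width at most $\sqrt k$. This holds for all starting points at once, so isolation reduces to placing $G\sigma$ in a box.

**Approaching the box.** We repeatedly flip the reserved columns that are best aligned with the error on these $m$ rows. Choosing from a large pool gains a factor $\sqrt L$. The root mean square error then falls to $O(\sqrt{m/L})=O(\sqrt k)$. The two logarithms cancel, which is why the constant in Theorem 1.2 is absolute.

**Entering the box.** A further move with $s=O(k)$ flips lands in the box with probability $e^{-O(kL)}$. We choose a family of such moves with nonnegative correlations. For this family, Neeman's inequality shows that the box is at least as easy to hit as a half-space of equal Gaussian measure. Nonnegative correlation is also the hypothesis of Pitt's inequality, on which [GHLS26] rests.

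**Beating exhaustive search.** For Theorem 1.5 we tune only $O(\log N)$ rows, to high precision. We also prescribe the signs of the few columns whose sum over these rows is unusually large. Every feasible short move is then confined to a small simplex, and its volume yields the factor $\log\log N$.

### 1.5 Organization

Section 1.7 states the Gaussian inequalities that we need. Section 2 proves two sufficient conditions for isolation. Section 3 constructs and analyzes the algorithms, and Section 4 lists open problems.

### 1.6 Notations

"With high probability" means with probability $1-o(1)$ as $N\to\infty$. Running times count arithmetic operations and comparisons of real numbers. We write $G_R$ for the submatrix of rows in $R$, $\mathbf 1_F$ for the indicator vector of $F$, and $\mathbf 1$ for an all-ones vector. The standard Gaussian measure on $\mathbb R^M$ is $\gamma_M$, and $\varphi$ is the standard normal density.

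Replacing $(G,\mathcal U)$ by $(-G,-\mathcal U)$ if necessary, we assume that some interval of $\mathcal U$ has a finite left endpoint. From now on $\kappa$ denotes this endpoint. We decrease the margin $\varepsilon$ of $\mathcal B$ until
$$
[\kappa,\kappa+\varepsilon]\subseteq\mathcal U,\qquad[\kappa-\varepsilon,\kappa)\cap\mathcal U=\emptyset. \tag{1.2}
$$
The *slack* of $\tau$ in row $a$ is $\mathrm{sl}_a(\tau)=\langle g^a,\tau\rangle-\kappa\sqrt N$.

### 1.7 Preliminaries: Gaussian inequalities

We use Gaussian concentration for Lipschitz functions throughout. In particular, a standard Gaussian vector in dimension at most $m$ has norm at most $2\sqrt m$, except with probability $e^{-m/2}$. The following theorem extends results of Borell [Bor85] and of Isaksson and Mossel [IM12].

**Proposition 1.8 (Neeman [Nee14]).** *Let $X_1,\dots,X_q$ be jointly Gaussian vectors, each with law $\gamma_M$, such that $\mathbb E X_iX_j^\top=c_{ij}\,\mathrm{Id}$ with all $c_{ij}\ge0$. Let $A_1,\dots,A_q\subseteq\mathbb R^M$ be measurable, and let $H_i=\{z:z_1\le x_i\}$ satisfy $\gamma_M(H_i)=\gamma_M(A_i)$. Then*
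$$
\mathbb P[X_i\in A_i\text{ for all }i]\le\mathbb P[X_i\in H_i\text{ for all }i].
$$

**Lemma 1.9.** *Let $V$ be a finite set of unit vectors in $\mathbb R^N$ with nonnegative pairwise inner products. Suppose that $\gamma_M(E)\ge e^{-x^2/2}$ for some $x>0$. Then*
$$
\mathbb P[Gu\notin E\text{ for all }u\in V]\le\mathbb P\Big[\max_{u\in V}\langle g^1,u\rangle\le x\Big].
$$

*Proof.* Apply Proposition 1.8 to the vectors $Gu$, with every $A_i=E^c$. Since $\gamma_M(\{z_1>x\})\le e^{-x^2/2}$, the comparison half-space is contained in $\{z_1\le x\}$. ∎

## 2 Sufficient conditions for isolation

Both conditions in this section hold for all solutions simultaneously. They therefore apply to a solution chosen after looking at $G$.

### 2.1 Tight constraints force isolation

Let $1\le k\le\iota_0N$, with $\iota_0$ small. The function $h(x)=x\log(eN/x)$ is increasing on $(0,N]$. Set
$$
K=N/k,\qquad L=\log(eK),\qquad m_j=\lceil16h(j)\rceil,\qquad m=m_k,\qquad R=[m].
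$$
Then $kL\ge\log N$ and $16kL\le m\le17kL\le M/2$. For $a\in R$, let $w_a=\sqrt j$, where $j$ is the least positive integer with $a\le m_j$. Call a solution $\tau$ *caged* if
$$
0\le\mathrm{sl}_a(\tau)\le w_a\qquad\text{for all }a\in R.
$$

**Proposition 2.1.** *With probability at least $1-1/N$, every caged solution is $k$-isolated. Moreover,*
$$
\sum_{a\in R}\log(\sqrt k/w_a)\le17kL. \tag{2.1}
$$

*Proof.* Fix $u\in\{0,\pm1\}^N$ with $j$ nonzero entries, where $1\le j\le k$. Independently for each $a$, the event
$$
\sqrt j/2<\langle g^a,u\rangle<2\sqrt j \tag{2.2}
$$
has probability greater than $1/4$. It fails for all $a\le m_j$ with probability at most $e^{-4h(j)}$. There are $2^j\binom Nj\le e^{2h(j)}$ such vectors, and $\sum_{j\le k}e^{-2h(j)}\le1/N$. So with probability at least $1-1/N$, every such $u$ satisfies (2.2) for some $a\le m_j$.

On this event, let $\tau$ be caged and let $d_{\mathrm H}(\tau,\tau')=j\in[1,k]$. Take $u=(\tau-\tau')/2$ and a row $a\le m_j$ satisfying (2.2). Since $w_a\le\sqrt j$,
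$$
\mathrm{sl}_a(\tau')=\mathrm{sl}_a(\tau)-2\langle g^a,u\rangle\in(-4\sqrt j,0).
$$
For small $\iota_0$ we have $4\sqrt k\le\varepsilon\sqrt N$, so $\tau'$ is not a solution by (1.2).

Finally, the sum in (2.1) equals
$$
\frac12\int_1^k\frac{m_{\lfloor x\rfloor}}x\,dx\le\frac{17}2\int_0^k\log(eN/x)\,dx=\frac{17}2k(L+1)\le17kL.\qquad∎
$$

### 2.2 Prescribed signs strengthen tight constraints

Here, in Lemma 3.3 and in Section 3.3, we use the parameters
$$
\Lambda=\log N,\qquad\ell=\lceil\log_2\Lambda\rceil,\qquad d=\Big\lfloor\frac{\Lambda}{100\log\Lambda}\Big\rfloor,\qquad p=\ell d,\qquad P=[p].
$$
For large $N$ we have $\Lambda/100\le p\le\Lambda$. Also put
$$
\lambda=\Lambda^{1/4},\qquad\lambda'=\sqrt{\lambda^2+2\log2},\qquad z_j=\frac1{\sqrt p}\sum_{a\in P}g^a_j.
$$

**Proposition 2.2.** *Let $k=\lfloor(\log\Lambda)/2000\rfloor$. With high probability, every solution $\tau$ satisfying*
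$$
0\le\mathrm{sl}_a(\tau)\le2/\Lambda\quad(a\in P),\qquad\tau_jz_j\ge-\lambda'\quad(j\le N) \tag{2.3}
$$
*is $k$-isolated.*

*Proof.* With high probability all entries of $G$ are at most $\Lambda$ in absolute value. Suppose that $\tau$ satisfies (2.3) and that $\tau'\ne\tau$ is a solution within Hamming distance $k$. Put $u=(\tau-\tau')/2$ and $y=G_Pu$.

For $a\in P$ we have $\mathrm{sl}_a(\tau')\ge-2k\Lambda>-\varepsilon\sqrt N$. By (1.2), this slack is nonnegative, so $y_a\le1/\Lambda$. Since $u$ agrees with $\tau$ on its support, we also have $\sum_ay_a=\sqrt p\sum_ju_jz_j\ge-k\lambda'\sqrt p$.

These inequalities define a deterministic simplex in $\mathbb R^p$. For large $N$ its volume is
$$
\frac{(p/\Lambda+k\lambda'\sqrt p)^p}{p!}\le\Big(\frac e\Lambda+\frac{ek\lambda'}{\sqrt p}\Big)^p\le\Lambda^{-p/5}.
$$
For fixed nonzero $u\in\{0,\pm1\}^N$, the density of $G_Pu$ is at most $1$. At most $(2N+1)^k\le e^{2k\Lambda}$ such vectors have support of size at most $k$. The probability that one of them lands in the simplex is at most $\exp(2k\Lambda-\Lambda\log\Lambda/500)=o(1)$. ∎

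## 3 Proofs of main results

Inequalities involving $K=N/k$ are asserted for sufficiently large $K$. This determines $\iota_0$ in terms of $\mathcal U,\alpha,\beta,\varepsilon$.

### 3.1 Auxiliary lemmas

The first lemma lets us withhold a few columns from the solver. Put $b=\varepsilon\sqrt N/2$.

**Lemma 3.1.** *Let $I\subseteq[N]$, with $|I|/N$ sufficiently close to $1$ in terms of $\mathcal U$ and $\varepsilon$. If $y/\sqrt{|I|}$ is at distance at least $\varepsilon$ from $\mathbb R\setminus\mathcal U$, then $[y-b,y+b]\subseteq\sqrt N\,\mathcal U$.*

*Proof.* Let $\theta=\sqrt{|I|/N}$, and let $C_{\mathcal U}$ bound the absolute values of the finite endpoints of $\mathcal U$. If $y/\sqrt{|I|}\ge x+\varepsilon$ for an endpoint $x$, then
$$
y/\sqrt N\ge x+\theta\varepsilon-(1-\theta)C_{\mathcal U}\ge x+\varepsilon/2.
$$
Right endpoints are treated in the same way. ∎

**Lemma 3.2.** *Let $k\le s\le kK^{0.51}$ and $kK^{3/4}/2\le q\le N$. The expected sum of the $s$ largest of $q$ independent standard Gaussians lies in $[0.6\,s\sqrt L,\ 1.5\,s\sqrt L]$.*

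*Proof.* The sum is a maximum of $\binom qs\le e^{sL}$ centered Gaussians of variance $s$. Its mean is therefore at most $s\sqrt{2L}$.

For the lower bound, take $s$ disjoint groups of $\lceil K^{1/5}\rceil$ variables and select the largest from each. Each selected variable has mean $(\sqrt{2/5}+o_K(1))\sqrt L$, and $\sqrt{2/5}>0.6$. ∎

The last lemma approximates targets by subset sums in dimension $p$.

**Lemma 3.3.** *Let $q=\lfloor N^{1/4}\rfloor$. Let $v_1,\dots,v_q$ be independent standard Gaussian vectors in $\mathbb R^p$, each conditioned on its first coordinate lying in $[-\lambda,\lambda]$. There is an algorithm with running time $q\Lambda^{O(1)}$ for which the following holds with probability at least $1-1/N$, for large $N$. For every target $x\in[-1,1]^p$, it finds $F\subseteq[q]$ with*
$$
\Big\|x-\sum_{j\in F}v_j\Big\|_2\le\frac1{2\Lambda}.
$$

*Proof.* Divide the coordinates into $\ell$ consecutive groups of size $d$. Let $\delta=\Lambda^{-4}$. A *cell* is a cube of the grid $\delta\mathbb Z^d$ that meets $[-\Lambda^2,\Lambda^2]^d$. There are at most $\Lambda^{7d}\le N^{0.07}$ cells.

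*Step 1: building sums with small initial groups.* We construct *items* at levels $i=0,\dots,\ell-1$. The items at level $0$ are the $v_j$. Given the items at level $i$, sort them by the cell containing their group $i+1$. For each pair of opposite cells, match as many items as possible between the two, in order of index. The sums of the matched pairs are the items at level $i+1$.

By induction, the items at level $i$ are sums over disjoint sets of $2^i$ indices, and their first $i$ groups have sup norm at most $2^i\delta$. The index sets depend only on the first $i$ groups of the $v_j$. Conditionally on those groups, the remaining parts of the items are independent with law $\mathcal N(0,2^i\mathrm{Id})$, apart from the symmetric truncation at level $0$. Note that $2^i\le\Lambda$.

*Step 2: each level has enough items.* Let $q_i$ be the number of items at level $i$. Suppose that $q_i\ge3^{-i}q$, so that $q_i\ge N^{1/5}$. By Gaussian tails, every item has its group $i+1$ in a cell. By symmetry and Hoeffding's inequality, the counts in opposite cells differ by at most $\Lambda\sqrt{q_i}$. These statements fail with probability $e^{-\Omega(\Lambda^2)}$. When they hold, at most $N^{0.07}\Lambda\sqrt{q_i}\le q_i/3$ items are unmatched, so $q_{i+1}\ge q_i/3$.

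Let $\mathsf C\subseteq[-4\cdot2^{i/2},4\cdot2^{i/2}]^d$ be a cell. Call a level-$i$ item *good for $\mathsf C$* if its group $i+1$ lies in $\mathsf C$ and all its later coordinates are at most $2^{i/2}$ in absolute value. The conditional probability of this event is at least
$$
\big(\delta\varphi(4)/\sqrt\Lambda\big)^d\,2^{-p}\ge\Lambda^{-7d}\ge N^{-0.07}.
$$
This also holds at level $0$, because $\lambda\ge4$. By Chernoff's bound, every such cell has at least $2\Lambda$ good items, except with probability $e^{-\Omega(\Lambda^2)}$. The total failure probability over all levels is less than $1/N$.

*Step 3: reaching the target.* Start with the residual $x$. For $i=0,\dots,\ell-1$, subtract a level-$i$ item that is good for the cell containing group $i+1$ of the residual and that uses no index used before.

This is possible for two reasons. Before step $i$, the groups from $i+1$ onward have sup norm at most $1+\sum_{i'<i}2^{i'/2}\le3\cdot2^{i/2}$, so Step 2 covers the cell. Also, fewer than $2^\ell\le2\Lambda$ indices have been used, and the items at one level are disjoint.

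At the end, each coordinate of group $i+1$ is at most $\delta+\sum_{i<i'<\ell}2^{i'}\delta\le2\Lambda^{-3}$ in absolute value. Since $p\le\Lambda$, the lemma follows. ∎

### 3.2 Proof of the main construction

We prove Theorems 1.2 and 1.3, leaving their stability assertions to Section 3.5. We use the parameters of Section 2.1.

*Step 1: reserving rows and columns.* Set $n=\lceil kK^{3/4}\rceil$ and $T=\lceil3L\rceil$. Fix disjoint blocks $J_1,\dots,J_T,J_*\subseteq[N]$ of size $n$. Let $J$ be their union and $I=[N]\setminus J$. Then
$$
|J|\le NK^{-1/5},\qquad M\le\beta|I|. \tag{3.1}
$$
Run $\mathcal B$ on the submatrix with rows outside $R$ and columns in $I$. Let $\sigma$ be its output, extended by zeros on $J$. By Lemma 3.1, with high probability,
$$
\langle g^a,\sigma\rangle+[-b,b]\subseteq\sqrt N\,\mathcal U\qquad\text{for all }a\notin R. \tag{3.2}
$$
Put $\xi_0=\sigma+\mathbf 1_J\in\Sigma_N$. This vector is independent of $G_R$. Except with probability $(T+2)e^{-m/2}=o(1)$,
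$$
\|G_R\xi_0\|_2\le2\sqrt{mN},\qquad\|G_R\mathbf 1_{J'}\|_2\le2\sqrt{mn}\quad\text{for every block }J'. \tag{3.3}
$$

For a subset $F$ of a block $J'$, define
$$
u_F=\mathbf 1_F-\frac{|F|}n\mathbf 1_{J'}.
$$
These vectors are orthogonal to $\mathbf 1_{J'}$. Hence the family $(Gu_F)_{F\subseteq J'}$ is independent of $G\mathbf 1_{J'}$ and the columns outside $J'$.

*Step 2: approaching the cage.* Given $\xi_t$, write
$$
r_t=G_R\xi_t-\kappa\sqrt N\,\mathbf 1,\qquad\varrho_t=\|r_t\|_2/\sqrt L.
$$
In round $t=1,\dots,T$, put $\hat r=r_{t-1}/\|r_{t-1}\|_2$ and give each $j\in J_t$ the score $\zeta_j=(G_R^\top\hat r)_j$. Let $F_t$ consist of the
$$
s_t=\min\{n,\ k+\lfloor\varrho_{t-1}/4\rfloor\}
$$
indices with the highest scores, and set $\xi_t=\xi_{t-1}-2\mathbf 1_{F_t}$. The output in Theorem 1.2 is $\xi=\xi_T$. Computing it takes $O(N^2)$ operations besides the call to $\mathcal B$.

We claim that with high probability
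$$
\|r_T\|_2\le5600\,k\sqrt L. \tag{3.4}
$$
Condition on $\sigma$, on the columns of $G_R$ in $I\cup J_1\cup\dots\cup J_{t-1}$, and on all block sums $G_R\mathbf 1_{J'}$. This determines $r_{t-1}$ and leaves the law of $(G_Ru_F)_{F\subseteq J_t}$ unchanged. Assume (3.3) and $s_t\le kK^{0.51}$.

The set $F_t$ maximizes $\langle\hat r,G_Ru_F\rangle$ over $F\subseteq J_t$ of size $s_t$. Call the maximum $S$. The components of the vectors $G_Ru_F$ orthogonal to $\hat r$ are independent of their components along $\hat r$. Therefore
$$
r_t=(\|r_{t-1}\|_2-2S)\,\hat r-2\|u_{F_t}\|_2\,W-\frac{2s_t}nG_R\mathbf 1_{J_t}, \tag{3.5}
$$
where $W$ is a standard Gaussian vector on $\hat r^\perp$, independent of $S$, and $\|u_{F_t}\|_2^2=s_t(1-s_t/n)$.

Replacing $\mathbf 1_F$ by $u_F$ shifts all subset sums of a Gaussian sample by the same centered variable. So Lemma 3.2 applies to the conditional mean of $S$ and gives
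$$
0.3\varrho_{t-1}\le1.2s_t\le2\,\mathbb ES/\sqrt L\le3s_t\le3k+0.75\varrho_{t-1}.
$$
Except with probability $3e^{-m/2}$, we have $|S-\mathbb ES|\le\sqrt{s_tm}$ and $\|W\|_2\le2\sqrt m$. By (3.3), the last term of (3.5) has norm at most $4\sqrt{s_tm}$. Thus
$$
\varrho_t\le0.7\varrho_{t-1}+3k+10\sqrt{s_tm/L}.
$$
Since $10\sqrt{s_tm/L}\le42\sqrt{s_tk}\le0.4s_t+1103k$, we obtain
$$
\varrho_t\le0.8\varrho_{t-1}+1110k.
$$

By (3.3), $\varrho_0\le5(2+|\kappa|)k\sqrt K$. Induction now gives $\varrho_t\le0.8^t\varrho_0+5550k$, which also maintains the assumption $s_t\le kK^{0.51}$. The rounds have total failure probability at most $3Te^{-m/2}=o(1)$. As $0.8^T\le K^{-2/3}$, the claim (3.4) follows.

*Step 3: a family of final moves.* Let $A=20000$ and $s=Ak$, so that $n\ge4s$. Let $\mathcal F$ be the family of subsets of $J_*$ that have size $2s$ and contain its first $s$ elements. For $F,F'\in\mathcal F$,
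$$
\langle u_F,u_{F'}\rangle=|F\cap F'|-4s^2/n\ge0.
$$
The quantity $v=4\|u_F\|_2^2$ does not depend on $F$ and lies in $[4s,8s]$.

Put $\bar\xi=\xi-(4s/n)\mathbf 1_{J_*}$ and $Y=G\bar\xi$. Flipping $F$ produces $\xi^F=\xi-2\mathbf 1_F\in\Sigma_N$, with
$$
G\xi^F=Y-\sqrt v\,Gu_F/\|u_F\|_2. \tag{3.6}
$$
The pair $(Y,G\sigma)$ depends on the columns in $J_*$ only through their sum. It is therefore independent of $(Gu_F)_{F\in\mathcal F}$. Define
$$
\mathsf B=\prod_{a\in R}\big(\kappa\sqrt N+[0,w_a]\big)\times\prod_{a\notin R}\big(\langle g^a,\sigma\rangle+[-b,b]\big),\qquad E=\{z:Y-\sqrt v\,z\in\mathsf B\}.
$$
By (1.2) and (3.2), if $G\xi^F\in\mathsf B$ then $\xi^F$ is a caged solution.

*Step 4: the measure of the box.* We show that with high probability
$$
-\log\gamma_M(E)\le700\,kL. \tag{3.7}
$$
The left side is a sum over the rows.

For $a\in R$, let $r_a^*=Y_a-\kappa\sqrt N$. By (3.3) and (3.4),
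$$
\|r^*\|_2\le5600k\sqrt L+8s\sqrt{m/n}\le6000k\sqrt L.
$$
On $[0,w_a]$, the density of $\mathcal N(r_a^*,v)$ is at least $(2\pi v)^{-1/2}\exp(-((r_a^*)^2+k)/v)$. Using (2.1), the rows in $R$ contribute at most
$$
\frac{\|r^*\|_2^2+mk}v+\frac m2\log\frac{2\pi v}k+17kL
\le\Big(\frac{9\cdot10^6}A+34+\frac{17}2\log(16\pi A)\Big)kL\le650\,kL.
$$

A row $a\notin R$ contributes $\psi(X_a)$, where
$$
X_a=\langle g^a,\bar\xi-\sigma\rangle,\qquad\psi(x)=-\log\mathbb P\big[|\mathcal N(x,v)|\le b\big].
$$
The vector $\bar\xi-\sigma$ is supported on $J$ and has entries in $[-1,1]$. It was computed without the entries $g^a_j$ with $a\notin R$ and $j\in J$. Conditionally on it, the $X_a$ are independent centered Gaussians of variance at most $NK^{-1/5}$.

We have $b^2/v\ge\varepsilon^2K/(32A)$. Hence $\psi(x)\le4e^{-b^2/(8v)}$ for $|x|\le b/2$. For every $x$, the symmetry of $[-b,b]$ gives
$$
\mathbb P[|\mathcal N(x,v)|\le b]\ge e^{-x^2/(2v)}\,\mathbb P[|\mathcal N(0,v)|\le b],
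$$
so $\psi(x)\le1+x^2/(2v)$. By Cauchy–Schwarz, for absolute constants $c,C>0$,
$$
\mathbb E\psi(X_a)^2\le16e^{-b^2/(4v)}+\Big(\mathbb E\big(1+\tfrac{X_a^2}{2v}\big)^4\;\mathbb P[|X_a|>b/2]\Big)^{1/2}\le CK^2e^{-c\varepsilon^2K^{1/5}}\le K^{-4}.
$$
Thus $\sum_{a\notin R}\psi(X_a)$ has conditional mean at most $MK^{-2}\le k$ and conditional variance at most $MK^{-4}\le k$. By Chebyshev's inequality, it exceeds $kL$ with probability $O(1/(kL))=o(1)$. This proves (3.7).

*Step 5: entering the box.* Condition on $(Y,G\sigma)$ satisfying (3.2) and (3.7). With $x=0.4\sqrt{sL}$, we have $x^2/2=1600kL$, so $\gamma_M(E)\ge e^{-x^2/2}$.

Lemma 3.2, applied to the $n-s$ free coordinates of $J_*$, gives
$$
\mathbb E\max_{F\in\mathcal F}\frac{\langle g^1,u_F\rangle}{\|u_F\|_2}\ge\frac{0.6s\sqrt L}{\sqrt{2s}}\ge0.42\sqrt{sL}.
$$
This maximum is a $1$-Lipschitz function of $g^1$. It is therefore at most $x$ with probability at most $\exp(-0.02^2sL/2)=e^{-4kL}=o(1)$.

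By Lemma 1.9 and (3.6), with high probability some $\xi^F$ is a caged solution. By Proposition 2.1 it is $k$-isolated, and
$$
\|\xi^F-\xi\|_2=2\sqrt{2s}=400\sqrt k.
$$
This proves the distance bound in Theorem 1.2.

For Theorem 1.3, examine all $F\in\mathcal F$ and return the first $\xi^F$ that is a caged solution, or $\xi$ if there is none. There are at most $e^{AkL}$ candidates, and each test takes $O(N^2)=e^{O(kL)}$ operations. ∎

### 3.3 A diverging radius in polynomial time

*Proof of Theorem 1.5.* We use the parameters of Section 2.2. Express vectors of $\mathbb R^p$ in an orthonormal basis whose first element is $\mathbf 1/\sqrt p$. In this basis the columns $v_j$ of $G_P$ are independent standard Gaussians with first coordinates $z_j$. If a step below cannot be carried out, the algorithm returns an arbitrary point.

*Step 1: prescribing signs.* Let $H=\{j:|z_j|>\lambda\}$. For $j\in H$ set
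$$
\xi_j=\begin{cases}\operatorname{sgn}z_j,&|z_j|>\lambda',\\-\operatorname{sgn}z_j,&\lambda<|z_j|\le\lambda'.\end{cases}
$$
Every $\tau\in\Sigma_N$ with these signs on $H$ satisfies the second condition in (2.3). The choice of $\lambda'$ ensures that
$$
\mathbb E\big[\xi_jz_j\,\mathbf 1\{j\in H\}\big]=4\varphi(\lambda')-2\varphi(\lambda)=0. \tag{3.8}
$$

Let $T=\lceil N^{3/5}\rceil$. Divide the first $T\lfloor N^{1/4}\rfloor$ indices outside $H$ into $T$ equal blocks. Let $J$ be their union and $I=[N]\setminus(H\cup J)$. Since $\mathbb E|H|\le Ne^{-\sqrt\Lambda/2}$, with high probability $|H\cup J|\le N/\Lambda^2$.

Set $\xi=1$ on $J$. On $I$, let $\xi$ be the output of $\mathcal B$ on the submatrix with rows outside $P$ and columns in $I$. Given $G_P$, this submatrix is standard Gaussian, so $\mathcal B$ succeeds with high probability.

*Step 2: tuning the rows in $P$.* We first bound $G_P\xi$. The vector $\xi$ is independent of the last $p-1$ coordinates of the $v_j$, so those coordinates of $G_P\xi$ have variance $N$. In the first coordinate, the sum over $H$ has second moment at most $N$, by (3.8) and independence. The same holds for the sum outside $H$, because $\xi$ does not depend on the signs of the $z_j$ with $j\notin H$. Hence $\mathbb E\|G_P\xi\|_2^2\le(p+3)N$.

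It follows that with high probability the vector
$$
y=G_P\xi-(\kappa\sqrt N+1/\Lambda)\mathbf 1
$$
has norm at most $T$.

Given $H$, the columns in each block have the law required by Lemma 3.3. Its conclusion holds in all blocks with probability $1-O(T/N)$. That conclusion covers every target, so we may choose the targets adaptively. For $t=1,\dots,T$, choose a subset $F_t$ of block $t$ such that
$$
\Big\|\frac t{2T}\,y-\sum_{j\in F_1\cup\dots\cup F_t}v_j\Big\|_2\le\frac1{2\Lambda}.
$$
The target at step $t$ has norm at most $1/2+1/(2\Lambda)\le1$, so the lemma applies.

Let $\tau$ be obtained from $\xi$ by flipping $F_1\cup\dots\cup F_T$. Then
$$
\|G_P\tau-(\kappa\sqrt N+1/\Lambda)\mathbf 1\|_2\le1/\Lambda.
$$
This gives the first condition in (2.3). By (1.2), the constraints in $P$ are satisfied.

*Step 3: the other rows.* The entries $g^a_j$ with $a\notin P$ and $j\in H\cup J$ were not used to compute $\tau$. Their contribution to each $\langle g^a,\tau\rangle$ is conditionally a centered Gaussian of variance at most $N/\Lambda^2$. With high probability all these contributions are $O(\sqrt{N/\Lambda})$, and hence at most $b$, in absolute value. By Lemma 3.1, $\tau$ is a solution.

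Proposition 2.2 now shows that $\tau$ is $k$-isolated. Apart from forming the input to $\mathcal B$ and calling it, the algorithm uses $N\Lambda^{O(1)}$ operations. ∎

### 3.4 A margin solver at small density

We construct the solver of Proposition 1.1. Its stability is proved in Section 3.5.

Choose $c_0\in\mathbb R$ and $\varepsilon>0$ with $[c_0-2\varepsilon,c_0+2\varepsilon]\subseteq\mathcal U$. Put $n_t=\lfloor2^{-t}N\rfloor$ and $T=\lceil\frac23\log_2N\rceil$, and fix disjoint blocks $J_1,\dots,J_T$ of sizes $n_1,\dots,n_T$. Give the $O(N^{1/3})$ remaining coordinates the sign $+1$. Define
$$
b_0=0,\qquad b_t=b_{t-1}+\varepsilon2^{-t/4}\sqrt N/12,
$$
so that $b_t\le\varepsilon\sqrt N/2$. Start from $y_0=-c_0\sqrt N\,\mathbf 1\in\mathbb R^M$. Let $r_t$ be the difference between $y_t$ and its projection onto $[-b_t,b_t]^M$.

In round $t$, let $\hat r=r_{t-1}/\|r_{t-1}\|_2$, or a fixed unit vector if $r_{t-1}=0$. Put $\zeta_j=\langle g_j,\hat r\rangle$, where $g_j$ is column $j$ of $G$. Set $\sigma_j=-\operatorname{sgn}\zeta_j$ on the first
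$$
\min\big\{n_t,\ \lfloor\sqrt{\pi/2}\,\|r_{t-1}\|_2\rfloor\big\}
$$
indices of $J_t$, and $\sigma_j=1$ on the others. Let $y_t=y_{t-1}+\sum_{j\in J_t}\sigma_jg_j$. The total time is $O(N^2)$.

Let $M\le\beta_0N$. We show by induction that $\|r_t\|_2\le n_{t+1}/2$. This holds at $t=0$ for small $\beta_0$. Assume it at time $t-1$ and condition on the earlier blocks. Decomposing the new columns along $\hat r$ and $\hat r^\perp$ gives
$$
\sum_{j\in J_t}\sigma_jg_j=-r_{t-1}+\sqrt{n_t}\,Z+\Delta\hat r,\qquad
\Delta=\|r_{t-1}\|_2+\sum_{j\in J_t}\sigma_j\zeta_j-\sqrt{n_t}\langle Z,\hat r\rangle.
$$
Here $Z$ is a standard Gaussian vector whose component along $\hat r$ is an auxiliary independent variable. Since $\mathbb E|\zeta_j|=\sqrt{2/\pi}$, we have $\mathbb E\Delta^2\le2n_t+1$.

Let $\Gamma$ be the distance from $\sqrt{n_t}Z$ to the centered cube of half-width $b_t-b_{t-1}$. Then $\|r_t\|_2\le\Gamma+|\Delta|$. The bound $\mathbb E(|Z_1|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$ gives
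$$
\mathbb E\Gamma^2\le\beta_0Nn_t\exp(-\varepsilon^22^{t/2}/288)\le(n_t/10)^2
$$
for all $t\le T$, provided that $\beta_0$ is small in terms of $\varepsilon$. Also $\operatorname{Var}\Gamma\le n_t$ by the Gaussian Poincaré inequality. By Chebyshev's inequality, $\|r_t\|_2\le n_t/5\le n_{t+1}/2$ except with probability $O(1/n_t)$. These probabilities sum to $O(N^{-1/3})$.

Consequently $\|y_T\|_\infty\le\varepsilon\sqrt N/2+O(N^{1/3})$. With high probability the remaining columns add $o(\sqrt N)$ to every row. Each $\langle g^a,\sigma\rangle/\sqrt N$ is then within $\varepsilon$ of $c_0$, so $\sigma$ has margin $\varepsilon$. ∎

### 3.5 Stability and its consequences

Fix $\eta_N\to0$. Tildes refer to the run on $\widetilde G$, and asymptotic statements hold in probability. We have $\|G\|_{\mathrm{op}}=O(\sqrt N)$ and $\|G-\widetilde G\|_{\mathrm{op}}=o(\sqrt N)$. This has two consequences, which also hold for submatrices.

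1. If $x,\tilde x\in[-1,1]^N$ differ in $o(N)$ coordinates, then $\|Gx-\widetilde G\tilde x\|_2=o(N)$.
2. Fix $\delta>0$. If $\|r-\tilde r\|_2=o(N)$ and $\|r\|_2=\Omega(N)$, then the score vectors $G^\top r/\|r\|_2$ and $\widetilde G^\top\tilde r/\|\tilde r\|_2$ are at distance $o(\sqrt N)$. So only $o(N)$ scores differ by more than $\delta$.

*Stability in Proposition 1.1.* The coordinates outside the first $t$ blocks number at most $2^{-t}N+t$. It therefore suffices to show, for each fixed $t$, that the two runs differ in $o(N)$ coordinates of $J_t$.

Assume this for the earlier blocks. Since $r_{t-1}$ is a $1$-Lipschitz function of $y_{t-1}$, consequence 1 gives $\|r_{t-1}-\tilde r_{t-1}\|_2=o(N)$. Fix $\delta>0$. If $\|r_{t-1}\|_2\le\delta N$, each run assigns at most $2\delta N$ negative signs in $J_t$.

Otherwise consequence 2 applies, and the numbers of indices signed by their scores differ by $o(N)$. Apart from $o(N)$ indices, a disagreement then requires $|\zeta_j|\le\delta$. The scores are conditionally independent standard Gaussians, so with high probability there are at most $\delta N$ such indices. As $\delta$ is arbitrary, the induction is complete. ∎

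*Stability in Theorems 1.2 and 1.3.* The submatrix given to $\mathcal B$ has deterministic row and column sets. Thus $\sigma$ and $\tilde\sigma$ differ in $o(N)$ coordinates. If $k=o(N)$, then $|J|=o(N)$ by (3.1), and both algorithms are stable.

By passing to subsequences, it remains to treat Theorem 1.2 when $k/N$ has a positive limit. Then $T$ is bounded, and we use induction on the round. If $\xi_{t-1}$ and $\tilde\xi_{t-1}$ differ in $o(N)$ coordinates, consequence 1 gives
$$
\|r_{t-1}-\tilde r_{t-1}\|_2=o(N),\qquad|s_t-\tilde s_t|=o(N).
$$

To apply consequence 2 we need a lower bound on the residuals. With high probability, every round has $k\le s_t\le n/2$. In that case (3.5) expresses $r_t$ as an independent shift of an isotropic Gaussian in dimension $m-1$, with coordinate variance at least $2k$. The vector $r_0$ also has this form. By Anderson's inequality, each residual has norm at least $\sqrt{km}=\Omega(N)$, except with probability $\mathbb P[\chi^2_{m-1}\le m/2]+o(1)=o(1)$.

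Fix $\delta>0$. Up to a common shift, the scores in $J_t$ have the law of $n$ independent standard Gaussians. By the Glivenko–Cantelli theorem, with high probability no interval of length $2\delta$ contains more than $\delta n$ of them.

Let $\theta$ and $\tilde\theta$ be the smallest selected scores in the two runs. If $\tilde\theta\ge\theta$, each $j\in\widetilde F_t\setminus F_t$ has $\zeta_j\le\theta\le\tilde\zeta_j$. If $\tilde\theta<\theta$, each $j\in F_t\setminus\widetilde F_t$ has $\tilde\zeta_j\le\theta\le\zeta_j$. In either case, every such index satisfies
$$
|\zeta_j-\theta|\le\delta\quad\text{or}\quad|\zeta_j-\tilde\zeta_j|>\delta.
$$
So one of the two set differences has size at most $\delta n+o(N)$. Their sizes differ by $|s_t-\tilde s_t|=o(N)$. As $\delta$ is arbitrary, $|F_t\triangle\widetilde F_t|=o(N)$. ∎

*Proof of Corollary 1.4.* If $k_N=o(N)$, combine Proposition 1.1 with Theorem 1.3. Otherwise $k_N\ge\iota N$ along a subsequence, for some $\iota\in(0,1)$. There (1.1) bounds the success probability of every stable algorithm away from $1$. ∎

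*Proof of Corollary 1.6.* Let $\xi(G)$ be the deterministic stable algorithm given by Proposition 1.1 and Theorem 1.2, with $k=\lfloor\iota N\rfloor$. Let $\xi^{(j)}$ be its Hermite component of degree $j$, and set $f=\sum_{j\le D_N}\xi^{(j)}$. Then $\mathbb E\|f\|_2^2\le N$.

Take $\eta_N=1/D_N$. Stability and boundedness give
$$
o(N)=\mathbb E\|\xi(G)-\xi(\widetilde G)\|_2^2=2\sum_j\big(1-(1-\eta_N)^{j/2}\big)\mathbb E\|\xi^{(j)}\|_2^2\ge2(1-e^{-1/2})\,\mathbb E\|\xi-f\|_2^2.
$$
Thus $\|\xi-f\|_2=o(\sqrt N)$ in probability, and Theorem 1.2 completes the proof. ∎

## 4 Discussion

At small density, a fast and stable algorithm comes within $O(k)$ flips of a $k$-isolated solution. The obstruction of [GHLS26] therefore concerns only the last $O(k)$ flips. Our first problem is to locate this transition precisely.

**Open problem 1.** For the ABP at small density, find the infimum of the constants $c$ such that, for all small $\iota$, a stable algorithm comes within $c\sqrt{\iota N}$ of a $\lfloor\iota N\rfloor$-isolated solution with high probability. It lies between $1/3$ and $400$.

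The radius in Theorem 1.5 comes from tuning $O(\log N)$ rows, each of which reduces the probability of a feasible move by a power of $\log N$. A larger radius seems to need a way to tune more rows, or a stronger use of prescribed signs.

**Open problem 2.** Can a polynomial-time algorithm find a $(\log N)^c$-isolated solution at some positive density, for some $c>0$?

Finally, Lemma 1.9 and the decomposition (3.5) use the Gaussian law of the disorder.

**Open problem 3.** Do Theorems 1.2, 1.3 and 1.5 have analogues when the entries of $G$ are independent random signs?

## References

- [ALS21] E. Abbe, S. Li, A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. FOCS 2021.
- [ALS22] E. Abbe, S. Li, A. Sly. Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster. STOC 2022.
- [APZ19] B. Aubin, W. Perkins, L. Zdeborová. Storage capacity in symmetric binary perceptrons. *J. Phys. A*, 2019.
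- [BDM23] S. Borst, D. Dadush, D. Mikulincer. Integrality gaps for random integer programs via discrepancy. SODA 2023.
- [BIL+15] C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti, R. Zecchina. Subdominant dense clusters allow for simple learning and high computational performance in neural networks with discrete synapses. *Phys. Rev. Lett.*, 2015.
- [BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.
- [Bor85] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.
- [Cov65] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.
- [EG25] A. El Alaoui, D. Gamarnik. Hardness of sampling solutions from the symmetric binary perceptron. *Random Structures Algorithms*, 2025.
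- [GD88] E. Gardner, B. Derrida. Optimal storage properties of neural network models. *J. Phys. A*, 1988.
- [GHLS26] S. Gong, B. Huang, S. Li, M. Sellke. Stable algorithms cannot reliably find isolated perceptron solutions. arXiv:2604.00328.
- [GL26] S. Gong, S. Li. Strong freezing in binary perceptron models. arXiv:2610.06275.
- [HK14] H. Huang, Y. Kabashima. Origin of the computational hardness for learning with binary synapses. *Phys. Rev. E*, 2014.
- [IM12] M. Isaksson, E. Mossel. Maximally stable Gaussian partitions with discrete applications. *Israel J. Math.*, 2012.
- [KK82] N. Karmarkar, R. Karp. The differencing method of set partitioning. Technical report, UC Berkeley, 1982.
- [KM89] W. Krauth, M. Mézard. Storage capacity of memory networks with binary couplings. *J. Physique*, 1989.
- [KR98] J. H. Kim, J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.*, 1998.
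- [LS26] S. Li, G. Schoenbach. Online algorithms cannot find isolated perceptron solutions. arXiv:2611.03397.
- [LSZ25] S. Li, T. Schramm, K. Zhou. Discrepancy algorithms for the binary perceptron. STOC 2025.
- [MZ93] S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 1993.
- [Nee14] J. Neeman. A multidimensional version of noise stability. *Electron. Commun. Probab.*, 2014. arXiv:1307.8082.
- [PX21] W. Perkins, C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. STOC 2021.
- [TMR20] P. Turner, R. Meka, P. Rigollet. Balancing Gaussian vectors in high dimension. COLT 2020.
- [Wag02] D. Wagner. A generalized birthday problem. CRYPTO 2002.
- [ZM08] L. Zdeborová, M. Mézard. Constraint satisfaction problems with isolated solutions are hard. *J. Stat. Mech.*, 2008.
- [ZS26] D. Zhang, H. Sun. The regular algorithmic capacity of the binary perceptron. arXiv:2612.20896.
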